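\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf An integral formula for solid angles and the cost of archetype pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archetype pursuit finds the extreme points of a data cloud by optimizing random linear functions, and its cost is set by the solid angles of the normal cones. We determine these angles from the geometry of the cloud. At every extreme point of every polytope, $\log(1/\omega)$ is approximated by the integral of a local dimension over all scales above the simplicial constant, once the edges are rescaled to minimize the integral. The additive error is $O(\delta\log(2+\delta^{-1}\log(1/\omega)))$, where $\omega$ is the solid angle and $\delta$ is the statistical dimension of the tangent cone. The formula is therefore always correct up to a universal factor, and it is asymptotically exact when $\log(1/\omega)\gg\delta$. The order of the error cannot be improved in general. With the same additive error, a truncated integral gives the log-probability that the point survives a Gaussian projection to any given dimension, and the lower tail of the conic intrinsic volumes.
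\end{abstract}

\section{Introduction}
\label{sec:introduction}

Archetypal analysis \cite{cutler} and separable non-negative matrix factorization \cite{arora} describe the rows of a data matrix $X\in\reals^{n\times p}$ as mixtures of a few extreme profiles. Damle and Sun \cite{damle} treat both tasks as the problem of listing the extreme points $h_1,\dots,h_k$ of the convex hull $P$ of the rows. Their method, \emph{archetype pursuit}, goes back to the pixel purity index \cite{boardman}. It draws standard Gaussian vectors $g$ and records the rows at which $g^Tx$ is largest and smallest.

One draw finds $h_i$ with probability $2\omega_i$, where
\[
\omega_i=\Pr\left(g^Th_i\ge g^Th_l\text{ for all }l\right)
\]
is the solid angle of the normal cone at $h_i$. Hence about $\kappa\log k$ draws find every extreme point, where the condition number $\kappa=-1/\log(1-2\min_i\omega_i)$ is within $1$ of $1/(2\min_i\omega_i)$ \cite{damle}.

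This leaves open which polytopes are well conditioned. The usual measure of how far $h_i$ protrudes is its \emph{simplicial constant} $\alpha_i$, the distance from $h_i$ to the convex hull of the other extreme points. Damle and Sun bound $\omega_i$ from both sides in terms of $\alpha_i$. The bounds can be exponentially far apart, and they note that the relation between the two quantities is poorly understood. We give a formula that relates them for every polytope.

\subsection{Solid angles and local dimension}
\label{sec:definitions}

Let $k\ge2$, and fix an extreme point $h$ with solid angle $\omega$. Stretching the vectors $h_l-h$ changes the simplicial constant but does not change $\omega$, so a formula for $\omega$ must allow for stretching. A \emph{base} at $h$ is a polytope
\[
V=\conv\{c_l(h_l-h)\mid h_l\ne h\},\qquad c_l>0.
\]
Its simplicial constant is $\alpha(V)=\dist(0,V)>0$, and its pyramid is $Q_V=\conv(\{0\}\cup V)$. When all $c_l=1$, we recover the usual simplicial constant and $Q_V=P-h$.

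The \emph{local dimension} at radius $r$ is
\begin{equation}
d_V(r)=\frac1{r^2}\,\E\Bigl(\max\{g^Tt\mid t\in Q_V,\ \norm t\le r\}\Bigr)^2 .
\label{eq:local-dimension}
\end{equation}
If $Q_V$ agreed with a $j$-dimensional subspace inside the ball of radius $r$, this would equal $j$. For $r\le\alpha(V)$ it equals the statistical dimension $\delta$ of the tangent cone at $h$, and it decreases to zero as $r$ grows. It involves no rare event, since it is the mean square of the value of a convex program. For $j\ge0$, set
\begin{equation}
I_j(V)=\int_{\alpha(V)}^\infty\bigl(d_V(r)-j\bigr)_+\,\frac{dr}r .
\label{eq:integral}
\end{equation}

Our main result, Theorem \ref{thm:main}, shows that
\begin{equation}
\log\frac1\omega=\inf_VI_0(V)+O\left(\delta\log\Bigl(2+\frac{\log(1/\omega)}\delta\Bigr)\right),
\label{eq:formula}
\end{equation}
with a universal constant and no assumption on $k$, $p$ or the rank. We always have $\delta\le2\log(1/\omega)$. So either $\log(1/\omega)$ and the integral are both of order $\delta$, or they are much larger than $\delta$ and their ratio is close to one.

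More generally, let $\pi_q$ be the probability that $h$ is still an extreme point after a Gaussian projection to $\reals^q$. Then $\log(1/\pi_q)$ equals $\inf_VI_{q-1}(V)$ up to the same additive error, and a single base is nearly optimal for all $q$.

\subsection{Related work on solid angles}

\begin{enumerate}
\item Damle and Sun \cite{damle} inscribe a circular cone in the normal cone. For a polytope of diameter $R$ in $\reals^k$, this gives roughly $\omega\ge(c\alpha/R)^{k-1}$. In terms of \eqref{eq:integral}, it amounts to replacing the local dimension by the ambient dimension.
\item Bhattacharyya, Kannan and Kumar \cite{bkk} show that $\omega$ is at least an inverse polynomial in $k$, whose degree depends on $R/\alpha$. This amounts to dropping the constraint $\norm t\le r$ in \eqref{eq:local-dimension}.
\item Gordon \cite{gordon} and Amelunxen, Lotz, McCoy and Tropp \cite{almt,mccoy} locate the transition of $\pi_q$ from $0$ to $1$ at $q\approx\delta$. Limit theorems describe the transition window \cite{goldstein,kabluchko}. Far below the window, concentration inequalities bound $\pi_q$ from above. No lower bound in terms of $\delta$ alone is possible, since a polygon has $\delta\le2$ and arbitrarily small $\omega$.
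\item Kuelbs and Li \cite{kuelbs} relate Gaussian small ball probabilities to metric entropy, and Li and Shao \cite{lishao} bound lower tails of Gaussian suprema. The work closest in spirit to ours is that of Mourtada \cite{mourtada1,mourtada2}. He characterizes the Wills functional, Euclidean intrinsic volumes and small ball probabilities up to universal constants, using local Gaussian widths and covering numbers. Our formula concerns cones, which have no center of symmetry. It uses local widths alone and has leading constant one.
\item Pathak and Zhivotovskiy \cite{pathak} integrate local quantities over scales in order to recover the Gaussian width of a convex set.
\end{enumerate}

Our proof uses three existing ideas: bounding entropy by the energy of a drift \cite{follmer,lehec}, centering a non-symmetric convex set at its barycenter \cite{milman}, and the log-concavity of conic intrinsic volumes. The last was established recently (see the attribution in \cite{kabluchko}). We include a short proof of it for completeness and claim no credit for it.

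\section{The cost of archetype pursuit}
\label{sec:cost}

Throughout, $g$ is a standard Gaussian vector, $\gamma$ is its law, and norms are Euclidean. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Pursuit by random projections}

We analyze Algorithm \ref{alg:pursuit}. For $q=1$ it is the algorithm of \cite{damle}.

\begin{algorithm}
\caption{Archetype pursuit in $q$ dimensions}
\label{alg:pursuit}
\begin{algorithmic}[1]
\Require $X\in\reals^{n\times p}$ and integers $q,m\ge1$
\For{$m$ independent rounds}
\State Draw a $p\times q$ standard Gaussian matrix $G$.
\State Mark the rows of $X$ whose images are extreme among the rows of $XG$.
\EndFor
\State Return the marked rows.
\end{algorithmic}
\end{algorithm}

The point $h$ is missed with probability $(1-\pi_q)^m$. Let $\pi$ be the smallest value of $\pi_q$ over the extreme points. The number of rounds needed to find them all with probability $1/2$ lies between $1/(2\pi)$ and $\lceil\pi^{-1}\log(2k)\rceil$. It thus suffices to estimate $\pi_q$ at a fixed extreme point $h$.

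\subsubsection{Background on cones and entropy}

Let $T=\cone(P-h)$ be the tangent cone, and let $N=T^\circ$ be the normal cone, so that $\omega=\gamma(N)>0$. Write $\Pi_T$ and $\Pi_N$ for the projections onto them. For every $y$,
\[
y=\Pi_Ty+\Pi_Ny,\qquad\dist(y,N)=\norm{\Pi_Ty}=\max\{y^Tt\mid t\in T,\ \norm t\le1\}.
\]
The statistical dimension is $\delta=\E\norm{\Pi_Tg}^2$. Since $T$ contains a ray, $\delta\ge1/2$. We set
\[
L=\log\frac1\omega,\qquad\Lambda=2+\frac L\delta,
\]
so that the error in \eqref{eq:formula} is $O(\delta\log\Lambda)$. This error absorbs terms of order $1$ or $\delta$.

For any base, $Q_V$ is a convex subset of $T$ that agrees with $T$ inside the ball of radius $\alpha(V)$. Hence $d_V(\alpha(V))=\delta$, the function $d_V(r)$ is non-increasing, and $r^2d_V(r)$ is non-decreasing. In particular,
\begin{equation}
I_0(V)\ge\delta/2.
\label{eq:I-delta}
\end{equation}

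The \emph{conic intrinsic volume} $v_j$ is the probability that $\Pi_Tg$ lies in the relative interior of a $j$-dimensional face of $T$. It is positive exactly for $0\le j\le\dim T$, and $v_0=\omega$. We use two standard facts \cite{almt,mccoy}. First, $\norm{\Pi_Tg}^2$ is a mixture of $\chi^2_j$ laws with weights $v_j$. Thus $\sum_jjv_j=\delta$ and, for $x\ge0$,
\begin{equation}
\psi(x):=-\log\sum_jv_je^{-jx}=-\log\E\exp\Bigl(-\tfrac12(e^{2x}-1)\dist(g,N)^2\Bigr).
\label{eq:psi}
\end{equation}
The function $\psi$ is concave, with $0\le\psi\le L$ and $0\le\psi'\le\delta$. Second, the Crofton and Gauss--Bonnet formulas give
\begin{equation}
\pi_q=\Pr\left(T\cap\ker G^T=\{0\}\right)=2(v_{q-1}+v_{q-3}+\cdots).
\label{eq:crofton}
\end{equation}

For a random vector $U$, let $\Ent(U)$ be the relative entropy of its law with respect to the standard Gaussian law. We use the following known facts.
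\begin{enumerate}
\item[(E1)] For $f\ge0$, $-\log\E e^{-f(g)}\le\Ent(U)+\E f(U)$. If $U\in A$ almost surely, then $\Ent(U)\ge\log(1/\gamma(A))$, with equality when $U$ is $g$ conditioned on $A$.
\item[(E2)] For a fixed vector $b$, $\Ent(U+b)=\Ent(U)+b^T\E U+\frac12\norm b^2$. Taking $b=-\E U$ gives $\norm{\E U}^2\le2\Ent(U)$.
\item[(E3)] If $B$ is a standard Brownian motion and $u$ is an adapted drift, then $\Ent(B_1+\int_0^1u_t\,dt)\le\frac12\E\int_0^1\norm{u_t}^2dt$ \cite{follmer,lehec}.
\item[(E4)] Let $U$ have a bounded density with respect to $\gamma$. Let $Y_\rho=\rho U+\sqrt{1-\rho^2}\,g$, with $g$ independent of $U$, and let $f_\rho$ be its density with respect to $\gamma$. De Bruijn's identity \cite{bakry} states that
\[
\Ent(Y_\rho)=\int_0^\rho\E\norm{\nabla\log f_a(Y_a)}^2\,\frac{da}a .
\]
\item[(E5)] Talagrand's transportation inequality \cite{talagrand} implies $\E\dist(g,A)^2\le2\log(1/\gamma(A))$ for closed sets $A$. In particular, $\delta\le2L$.
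\end{enumerate}

\subsection{The integral formula}

Let $\mu=\E[g\mid g\in N]$ be the mean of the directions that are maximized at $h$. It lies in the interior of $N$, so $\mu^Tt<0$ for every nonzero $t\in T$. The \emph{balanced base} is
\[
V_*=\{t\in T\mid\mu^Tt=-1\}.
\]

\begin{theorem}
\label{thm:main}
Let $P$ be a polytope with at least two extreme points, let $h$ be one of them, and let $q\ge1$. Every base $V$ at $h$ satisfies
\[
\log\frac1{\pi_q}\le I_{q-1}(V)+C\delta\log\Lambda,
\]
and the balanced base satisfies
\[
\log\frac1{\pi_q}\ge I_{q-1}(V_*)-C\delta\log\Lambda .
\]
Both inequalities also hold with $v_{q-1}$ in place of $\pi_q$ whenever $v_0\le\dots\le v_{q-1}$. In particular, they hold for $v_0=\omega$.
\end{theorem}

The proof compares $\psi$ with two integrals. Given a base $V$, write $\alpha=\alpha(V)$ and
\[
K=\{y\mid y^Tt\le1\text{ for all }t\in V\},\qquad D(s)=\E\dist(g,sK)^2,\qquad s_0=\alpha\sqrt\delta .
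\]
The sets $sK$ increase with $s$ and contain $N$, so $D$ is non-increasing and $D\le\delta$. For $x\ge0$, define
\[
\Phi_V(x)=\int_\alpha^{\alpha e^x}d_V(r)\,\frac{dr}r,\qquad\Theta_V(x)=\int_{s_0}^{s_0e^x}D(s)\,\frac{ds}s .
\]
We need four lemmas, which are proved in the supplementary material. The first two carry the argument.

\begin{lemma}
\label{lem:steering}
For every base $V$ and every $x\ge0$, $\psi(x)\le\Theta_V(x)+C\delta\log\Lambda$.
\end{lemma}

To prove it, we steer a Brownian motion into $N$. Each increment is projected onto a dilate of $K$, and the residual is cancelled at a constant rate over the remaining time. The centered residuals are independent, so their energies add. This is the source of the leading constant one.

\begin{lemma}
\label{lem:denoising}
For every $x\ge0$, $\Theta_{V_*}(x)\le\psi(x)+C\delta\log\Lambda$.
\end{lemma}

Here we add Gaussian noise to a random point of $N$ and form the posterior mean of the point. Averaging this estimate over the point, with the noise held fixed, gives another element of $N$. It follows that $D$ is bounded by a Fisher information at each noise level, and these informations integrate to an entropy.

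\begin{lemma}
\label{lem:comparison}
For every base $V$ and every $x\ge0$,
\[
\Theta_V(x)-5\delta\le\Phi_V(x)\le\Theta_V(x)+C\delta\log\bigl(2+\Theta_V(x)/\delta\bigr).
\]
\end{lemma}

\begin{lemma}
\label{lem:legendre}
For $q\ge1$ and $j=q-1$,
\[
\Bigl|\log\frac1{\pi_q}-\sup_{x\ge0}\bigl(\psi(x)-jx\bigr)\Bigr|\le C\delta .
\]
The same holds with $v_j$ in place of $\pi_q$ if $v_0\le\dots\le v_j$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:steering} and \ref{lem:comparison}, every base satisfies
\[
\psi(x)\le\Phi_V(x)+C\delta\log\Lambda .
\]
Lemma \ref{lem:denoising} and $\psi\le L$ give $2+\Theta_{V_*}(x)/\delta\le C\Lambda$. So Lemmas \ref{lem:denoising} and \ref{lem:comparison} give
\[
\Phi_{V_*}(x)\le\psi(x)+C\delta\log\Lambda .
\]
Since $d_V$ is non-increasing, $\sup_{x\ge0}(\Phi_V(x)-jx)=I_j(V)$. Subtract $(q-1)x$ in both displays, take suprema over $x$, and apply Lemma \ref{lem:legendre}.
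\end{proof}

\begin{remark}
Rescaling is necessary in the lower bound. At the right angle of a triangle with legs $1$ and $R\ge1$, we have $\omega=1/4$. The unscaled base has $\alpha\le1$ and $d_V(r)\ge1/2$ for $r\le R$, so $I_0(V)\ge\frac12\log R$.
\end{remark}

\subsection{Three consequences}

The first consequence identifies the polytopes on which archetype pursuit is efficient.

\begin{corollary}
\label{cor:characterization}
Let $I^*=\inf_VI_0(V)$. Then
\[
cI^*\le\log\frac1\omega\le CI^*,
\]
and $\log(1/\omega)/I^*\to1$ along any sequence of extreme points with $I^*/\delta\to\infty$. A family of polytopes has $\kappa\le k^{O(1)}$ if and only if $I^*=O(\log k)$ uniformly over their extreme points.
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} gives $|L-I^*|\le C\delta\log\Lambda$. By (E5), $\delta\log\Lambda\le\delta+L\le3L$, so $I^*\le CL$. Also $C\delta\log\Lambda\le L/2+C'\delta$ for a universal $C'$, so $L\le CI^*$ by \eqref{eq:I-delta}. If $I^*/\delta\to\infty$, then $L/\delta\to\infty$ and $\delta\log\Lambda=o(L)$. The last statement holds because $\kappa$ is within $1$ of $1/(2\min_i\omega_i)$.
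\end{proof}

The second replaces the ambient dimension in the bound of \cite{damle} by the statistical dimension. It also shows what each extra dimension of the projection gains.

\begin{corollary}
\label{cor:simplicial}
Let $\alpha$ be the simplicial constant of $h$, and let $R=\max_l\norm{h_l-h}$. For every $q\ge1$,
\[
\pi_q\ge\Bigl(\frac\alpha R\Bigr)^{(\delta-q+1)_+}\Bigl(2+\log\frac R\alpha\Bigr)^{-C\delta}.
\]
\end{corollary}

\begin{proof}
The unscaled base has $d_V(r)\le\delta\min(1,R^2/r^2)$, so $I_j(V)\le(\delta-j)_+\log(R/\alpha)+\delta/2$. By Corollary \ref{cor:characterization}, $\Lambda\le C(2+\log(R/\alpha))$. Now apply Theorem \ref{thm:main}.
\end{proof}

The same base has $d_V(r)\le CR^2r^{-2}\log k$. Hence $\omega\ge k^{-CR^2/\alpha^2}$, which recovers a bound of the type in \cite{bkk}.

The third consequence concerns preprocessing, such as standardizing the features. Comparing Gaussian densities would lose a factor exponential in the dimension. The formula gives a bound that does not depend on the dimension.

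\begin{corollary}
\label{cor:linear}
If $A$ is an invertible matrix with condition number $\chi$, then the solid angle of $AP$ at $Ah$ is at least $\omega^{C\chi^2}$.
\end{corollary}

\begin{proof}
Scale $A$ so that its singular values lie in $[1,\chi]$. Then $\alpha(AV)\ge\alpha(V)$, and $\norm{At}\le r$ implies $\norm t\le r$. The vector $\chi g$ has the law of $A^Tg$ plus an independent centered Gaussian vector. Jensen's inequality therefore gives $d_{AV}\le\chi^2d_V$. Thus $I_0(AV)\le\chi^2I_0(V)$, and Corollary \ref{cor:characterization} applies.
\end{proof}

\section{Cross-polytope example}
\label{sec:sharpness}

We show that the order of the error in Theorem \ref{thm:main} is attained.

\begin{proposition}
\label{prop:sharpness}
Let $P\subset\reals^{n+1}$ be the convex hull of $h=0$ and the points $(\pm e^l\mathbf e_l,1)$, $1\le l\le n$, where $\mathbf e_l$ are the coordinate vectors of $\reals^n$. For all large $n$,
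\[
\inf_VI_0(V)-\log\frac1\omega\ge c\,\delta\log\Lambda .
\]
\end{proposition}

\begin{proof}
Write $g=(g_1,\dots,g_n,g_0)$. The normal cone contains the event that $g_0\le-\sqrt n$ and $|g_l|\le\sqrt n\,e^{-l}$ for all $l\ge1$. Hence
\begin{equation}
L\le Cn+\sum_{l=1}^n\bigl(l-\tfrac12\log n\bigr)_+\le\tfrac12n(n+1)-\tfrac12n\log n+Cn .
\label{eq:example-L}
\end{equation}

Let $V_0$ be the unscaled base, which has $\alpha(V_0)=1$. Let $g^{(l)}=(0,\dots,0,g_l,\dots,g_n)\in\reals^n$, and put
\[
S_l=\sum_{i=l}^n|g_i|e^{l-i},\qquad R_l=e^l\|g^{(l)}\|/S_l .
\]
For $1\le r\le R_l$, the point $(\sqrt{r^2-1}\,g^{(l)}/\|g^{(l)}\|,\,1)$ lies in $V_0$ and has norm $r$. Use this point in \eqref{eq:local-dimension} with the smallest admissible $l$, and average over $g_0$ by Jensen's inequality. This gives
\[
d_{V_0}(r)\ge(1-r^{-2})\sum_l\E\bigl[g_l^2\,\mathbf 1\{r\le R_l\}\bigr],
\qquad
I_0(V_0)\ge\sum_l\E\bigl[g_l^2(\log R_l-\tfrac12)\bigr].
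\]
By symmetry and the convexity of $u\log u$, we have $\E[g_l^2\log\|g^{(l)}\|]\ge\frac12\log(n-l+1)$. Also $\E[g_l^2\log S_l]\le\E[g_l^2S_l]\le C$. Therefore
\begin{equation}
I_0(V_0)\ge\tfrac12n(n+1)+\tfrac12n\log n-Cn .
\label{eq:example-I}
\end{equation}

Now let $V$ be any base, let $a$ be its point nearest the origin, and let $\alpha=\norm a$. Since $a^Tt\ge\alpha^2$ on $V$, the pyramid $Q_V$ contains $\{t\in T\mid a^Tt\le\alpha^2\}$. If $(w,z)\in T$, then $(-w,z)\in T$, and so $a^T(w,z)\le a^T(0,2z)\le2\alpha z$. Thus $Q_V\supset\frac\alpha2Q_{V_0}$, which gives $d_V(r)\ge d_{V_0}(2r/\alpha)$ and $I_0(V)\ge I_0(V_0)-\delta\log2$.

Since $\delta\le n+1$, \eqref{eq:example-L} and \eqref{eq:example-I} give $I_0(V)-L\ge n\log n-Cn$. On the other hand, $\delta\log\Lambda\le(n+1)\log(2+2L)\le Cn\log n$.
\end{proof}

\section{Hilbert matrix example}
\label{sec:hilbert}

Damle and Sun \cite{damle} test archetype pursuit on the first $k$ rows of the Hilbert matrix. These rows are nearly linearly dependent, yet a modest number of draws finds them all. The worst-case bounds do not explain this, because both the dimension and $R/\alpha$ grow with $k$. A suitable base gives a polynomial guarantee.

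\begin{proposition}
\label{prop:hilbert}
Let $k\ge2$ and $p\ge2k$. Each of the first $k$ rows of the $p\times p$ Hilbert matrix is an extreme point of their convex hull, with solid angle at least $k^{-C}$.
\end{proposition}

\begin{proof}
Index the columns by $0\le j<p$, so that row $x$ is $h_x=(1/(x+j))_j$. Fix a row $i$, and let $\ell=\log(2k)$. For real $x\in[1,k]$, put
\[
\phi_x=\Bigl(\frac{\sqrt{xi(x+i)}}{(x+j)(i+j)}\Bigr)_j,\qquad t_x=\frac{x+i}{i-x}\,\phi_x\quad(x\ne i).
\]
Then $\norm{\phi_x}\le2$, and $t_x$ is a positive multiple of $h_x-h_i$. Let $V$ be the convex hull of the $t_x$ over integers $x\ne i$. Its points have norm at most $4k$.

We first bound $\alpha(V)$. The vector
\[
b=i^{-2}\sum_{j=0}^{i-1}(j+1)^{-1/2}\left((i+j)^2\mathbf e_j-(2i+j)^2\mathbf e_{i+j}\right)
\]
satisfies $\norm b^2\le C\ell$, and
\[
b^Tt_x=\frac{(x+i)\sqrt{xi(x+i)}}i\sum_{j=0}^{i-1}\frac{(j+1)^{-1/2}}{(x+j)(x+i+j)}\ge\frac14 .
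\]
The inequality follows by keeping the terms with $j<\min(x,i)$. So every $h_i$ is an extreme point, $V$ is a base at $h_i$, and $\alpha(V)\ge\alpha_0:=c/\sqrt\ell$.

Next we bound $d_V$. As a function of $u=\log(x/i)$, the logarithm of each coordinate of $\phi_x$ has bounded first and second derivatives. Hence $\phi_x$ has bounded first and second derivatives in norm. It follows that $-\coth(u/2)(\phi_x-\phi_i)$ is bounded and has a bounded derivative. This vector differs from $t_x$ by a multiple of $\phi_i$. So the projections of the $t_x$ onto $\phi_i^\perp$ lie on a curve $\Gamma$ of length at most $C\ell$ inside a ball of radius $C$ about the origin.

Subdivide $\Gamma$ dyadically by arc length. Each of its points is then a sum $\sum_{n\ge0}w_n$, where $w_n$ belongs to a fixed set $\mathcal W_n$ of at most $C\ell2^n$ vectors of norm at most $C2^{-n}$. For $s\ge1$, let
\[
A=\{y\mid|y^Tw|\le s(n+1)\norm w\text{ for all }n\ge0\text{ and }w\in\mathcal W_n\}.
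\]
By \v Sid\'ak's inequality \cite{sidak}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with (E5), this gives
\[
\E\dist(g,A)^2\le C\ell\sum_{n\ge0}2^ne^{-s^2(n+1)^2/2}\le C\ell/s^2 .
\]
Every $y\in A$ has $|y^Tt|\le Cs$ on $\Gamma$. Splitting $t\in Q_V$ into its components along $\phi_i$ and $\phi_i^\perp$, we obtain
\[
d_V(r)\le C\left(\min(1,k^2/r^2)+s^2/r^2+\ell/s^2\right).
\]
Take $s^2=r/\alpha_0$ and integrate over $r\ge\alpha_0$. This gives $I_0(V)\le C\ell$, and Corollary \ref{cor:characterization} completes the proof.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

Up to the error in Theorem \ref{thm:main}, the difficulty of finding an extreme point by random projection depends on two features of a suitably rescaled polytope.
\begin{enumerate}
\item \emph{The simplicial constant} is the smallest scale that contributes.
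\item \emph{The local dimension} is the contribution of each scale. Projecting to $q$ dimensions lowers it by $q-1$, down to zero.
\end{enumerate}
Every nonzero pointed polyhedral cone is the tangent cone of a polytope. The theorem therefore applies to all such cones, and so to every positive orthant probability of a centered Gaussian vector with nonzero variances.

The formula has limits. When $\log(1/\omega)$ is of order $\delta$, it gives only the order of magnitude. For $q$ near $\delta$, the error may exceed the integral, and the results of \cite{almt,goldstein,kabluchko} are then more informative. Finally, any base gives a guarantee for archetype pursuit, but we have not studied how to compute the best one.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\begin{proof}[Proof of Lemma \ref{lem:steering}]
Since $\psi'\le\delta$ and $\Theta_V$ is non-decreasing, it suffices to treat $x=\sqrt J$ for an integer $J\ge1$. Since $\psi\le L$, we may also assume $\Theta_V(x)\le L$. Set $\tau_j=e^{-2\sqrt j}$ for $0\le j\le J$. For $1\le j\le J$, set
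\[
\sigma_j=\sqrt{\tau_{j-1}-\tau_j},\qquad s_j=s_0e^{\sqrt j}/j^2 .
\]
Because $\sigma_j\le e^{1-\sqrt j}$, we have $\sum_j\sigma_j\le C$ and $\lambda:=\sum_j\sigma_js_j\le5s_0$.

Let $B$ be a standard Brownian motion in $\reals^p$. Write its increment over $[1-\tau_{j-1},1-\tau_j]$ as $\sigma_jg_j$, and its increment over $[1-\tau_J,1]$ as $e^{-x}g_{J+1}$. The $g_j$ are independent standard Gaussian vectors. For $j\le J$, let $y_j$ be the projection of $g_j$ onto $s_jK$, and let $z_j=g_j-y_j$. Then $\E\norm{z_j}^2=D(s_j)\le\delta$.

Let $a$ be the point of $V$ nearest the origin. Define the adapted drift
\[
u_t=b-\sum_{j=1}^J\mathbf 1\{t>1-\tau_j\}\,\frac{\sigma_j}{\tau_j}(z_j-\E z_j),\qquad
b=-\frac\lambda{\alpha^2}\,a-\sum_{j=1}^J\sigma_j\E z_j .
\]
Note that $\norm b\le C\sqrt\delta$. The endpoint of the steered motion is
\[
U=B_1+\int_0^1u_t\,dt=\Bigl(\sum_{j=1}^J\sigma_jy_j-\frac\lambda{\alpha^2}\,a\Bigr)+e^{-x}g_{J+1}.
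\]
For $t\in V$, we have $y_j^Tt\le s_j$ and $a^Tt\ge\alpha^2$. So the term in parentheses lies in $N$, and $\E\dist(U,N)^2\le e^{-2x}\delta$.

The vectors $z_j-\E z_j$ are independent and centered. Thus \eqref{eq:psi}, (E1) and (E3) give
\begin{equation}
\psi(x)\le\frac\delta2+\frac{\norm b^2}2+\sum_{j=1}^J\frac{\sigma_j^2}{2\tau_j}D(s_j).
\label{eq:energy}
\end{equation}
Let $\Delta_j=\sqrt j-\sqrt{j-1}$, which lies between $1/(2\sqrt j)$ and $1/\sqrt j$. Then
\[
\frac{\sigma_j^2}{2\tau_j}=\frac{e^{2\Delta_j}-1}2\le\Delta_j+\frac3j .
\]
The terms with $j\le256$ contribute at most $C\delta$ to \eqref{eq:energy}. For $j>256$,
\[
\ell_j:=\log\frac{s_j}{s_{j-1}}\ge\Delta_j-\frac4j\ge\frac1{4\sqrt j},
\]
so $\sigma_j^2/(2\tau_j)\le\ell_j+7/j$. Since $D$ is non-increasing, $s_{256}\ge s_0$ and $s_J\le s_0e^x$, we have
\[
\sum_{j>256}\ell_jD(s_j)\le\Theta_V(x).
\]
It remains to bound $\sum_{j>256}D(s_j)/j$. The terms with $j\le\Lambda^2$ sum to at most $2\delta\log\Lambda$. The others have $1/j\le4\ell_j/\Lambda$, so they sum to at most $4\Theta_V(x)/\Lambda\le4L/\Lambda\le4\delta$.
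\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:denoising}]
For the balanced base, $sK=N-s\mu$, so $D(s)=\E\dist(g+s\mu,N)^2$. Let $U$ be a standard Gaussian vector conditioned on $N$. By (E1) and (E2), $\Ent(U)=L$ and $\norm\mu^2\le2L$. Since $\alpha(V_*)\ge1/\norm\mu$, we have $s_0\ge\sqrt{\delta/(2L)}\ge1/\Lambda$. As $D$ is non-increasing and at most $\delta$,
\begin{equation}
\Theta_{V_*}(x)\le\int_1^{e^x}D(s)\,\frac{ds}s+\delta\log\Lambda .
\label{eq:start}
\end{equation}

\emph{Step 1: from distances to entropy.} For $\rho\in(0,1)$, let $\sigma=\sqrt{1-\rho^2}$ and $Y_\rho=\rho U+\sigma g$, with $g$ independent of $U$. The density of $Y_\rho$ with respect to $\gamma$ is
\[
f_\rho(y)=\omega^{-1}\,\Pr(\rho y+\sigma g\in N).
\]
Given $Y_\rho=y$, the vector $U$ is Gaussian with mean $\rho y$ and covariance $\sigma^2I$, conditioned on $N$. Put $\xi=\nabla\log f_\rho(Y_\rho)$. Differentiating $f_\rho$ gives
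\[
\E[U\mid Y_\rho]=\rho Y_\rho+\frac{\sigma^2}\rho\,\xi .
\]
This vector lies in $N$ by convexity, and so does its conditional expectation given $g$. Dividing that expectation by $\rho\sigma$, we find
\[
g+\frac\rho\sigma\,\mu+\frac\sigma{\rho^2}\,\E[\xi\mid g]\in N .
\]
Hence $D(s)\le\sigma^2\rho^{-4}\,\E\norm\xi^2$ for $s=\rho/\sigma$.

We have $ds/s=d\rho/(\rho\sigma^2)$ and $\rho^4\ge1-2/s^2$. From now on, fix $\rho$ and $\sigma$ so that $\rho/\sigma=e^x$. By (E4),
\begin{equation}
\Ent(Y_\rho)\ge\int_1^{e^x}\Bigl(1-\frac2{s^2}\Bigr)D(s)\,\frac{ds}s\ge\int_1^{e^x}D(s)\,\frac{ds}s-\delta .
\label{eq:entropy-lower}
\end{equation}

Let $L'=-\log\Pr(\mu+\sigma g\in N)$. Since $\mu\in N$, adding a positive multiple of $\mu$ maps $N$ into itself. In particular, $L'\le L$. The function $f_\rho$ is a convolution of log-concave functions composed with a dilation, so it is log-concave \cite{prekopa}. By Jensen's inequality,
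\begin{equation}
\Ent(Y_\rho)=\E\log f_\rho(Y_\rho)\le\log f_\rho(\rho\mu)=L+\log\Pr(\rho^2\mu+\sigma g\in N)\le L-L' .
\label{eq:entropy-upper}
\end{equation}

\emph{Step 2: from entropy to $\psi$.} Put $\theta=\sigma/\Lambda$ and $x'=\log(\Lambda/\theta)$. Then $x\le x'\le x+2\log\Lambda+1$. Let $U_0$ have density
\[
\exp\left(\psi(x')-\tfrac12(e^{2x'}-1)\dist(y,N)^2\right)
\]
with respect to $\gamma$. Then $\Ent(U_0)\le\psi(x')\le L$. Differentiating \eqref{eq:psi} gives
\[
\E\norm{\Pi_TU_0}^2=e^{-2x'}\psi'(x')\le\delta\theta^2/\Lambda^2 .
\]
Independently, let $U_1$ be $g$ conditioned on $\mu+\sigma g\in N$, so that $\Ent(U_1)=L'$. Define
\[
U_0'=U_0+\mu/\Lambda,\qquad U_1'=U_1-\theta^{-1}\Pi_TU_0 .
\]
Then
\[
U_0'+\theta U_1'=\Pi_NU_0+(\mu+\sigma U_1)/\Lambda\in N .
\]
Because $N$ is a cone, the set $\{(y_0,y_1)\mid y_0+\theta y_1\in N\}$ has Gaussian measure $\omega$. By (E1), the chain rule for relative entropy, and (E2),
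\begin{align*}
L\le\Ent(U_0',U_1')&\le\Bigl(\psi(x')+\frac{2L}\Lambda+\frac L{\Lambda^2}\Bigr)+\Bigl(L'+\frac{\sqrt{2L\delta}}\Lambda+\frac\delta{2\Lambda^2}\Bigr)\\
&\le\psi(x')+L'+5\delta .
\end{align*}
The last line uses $L\le\delta\Lambda$ and $\Lambda\ge2$. Since $\psi'\le\delta$, we conclude that $L-L'\le\psi(x)+C\delta\log\Lambda$. Combining this with \eqref{eq:start}, \eqref{eq:entropy-lower} and \eqref{eq:entropy-upper} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comparison}]
For fixed $g$, let $W(r)$ be the maximum in \eqref{eq:local-dimension}. Let $F(s)=\dist(g,sK)$ and $Z=\norm{\Pi_Tg}$. Then $W(r)\le rZ$ and $F\le Z$.

The support function of the intersection of $Q_V$ with a ball about the origin is the infimal convolution of their support functions, and the infimum is attained. So we can write $g=y+z$ with
\[
\max_{t\in Q_V}y^Tt+r\norm z=W(r).
\]
Both terms are non-negative. If $Z>0$, it follows that $y\in rZK$ and $F(rZ)\le W(r)/r$. As $F$ is non-increasing,
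\[
\int_{s_0}^{s_0e^x}F(s)^2\,\frac{ds}s
\le Z^2\log_+\frac{\alpha Z}{s_0}+\int_{\alpha Z}^{\alpha Ze^x}F(s)^2\,\frac{ds}s
\le\frac{Z^4}{2\delta}+\int_\alpha^{\alpha e^x}\frac{W(r)^2}{r^2}\,\frac{dr}r .
\]
If $Z=0$, the left side vanishes. The gradient of $Z^2$ is $2\Pi_Tg$, so the Gaussian Poincar\'e inequality gives $\E Z^4\le\delta^2+4\delta\le9\delta^2$. Taking expectations proves the first inequality.

For the second, note that $W(r)\le rF(s)+s$ for all $r,s>0$. Hence
\[
\sqrt{d_V(r)}\le\sqrt{D(s)}+s/r .
\]
Let $\eta=(2+\Theta_V(x)/\delta)^{-1}$, and choose $s=\eta s_0(r/\alpha)^{1-\eta}$. Then
\[
\int_\alpha^{\alpha e^x}D(s)\,\frac{dr}r\le M:=\frac{\Theta_V(x)+\delta\log(1/\eta)}{1-\eta},\qquad
\int_\alpha^\infty\frac{s^2}{r^2}\,\frac{dr}r=\frac{\eta\delta}2 .
\]
Since $\eta\le1/2$ and $\eta\Theta_V(x)\le\delta$, we have $M\le\Theta_V(x)+2\delta+2\delta\log(1/\eta)$ and $\eta M\le3\delta$. The triangle inequality in $L^2(dr/r)$ now gives
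\[
\Phi_V(x)\le\bigl(\sqrt M+\sqrt{\eta\delta/2}\bigr)^2\le M+3\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:legendre}]
We first verify the known fact that the sequence $(v_i)$ is log-concave. Let $T_1$ and $N_1$ be the intersections of $T$ and $N$ with the unit ball, and let $\beta_i$ be the volume of the unit ball of $\reals^i$. Since $\norm{\Pi_Ty}=\dist(y,N)$ and $\norm{\Pi_Ny}=\dist(y,T)$, for $a,b>0$ we have
\[
aT_1+bN_1=\{y\mid\norm{\Pi_Ty}\le a,\ \norm{\Pi_Ny}\le b\}.
\]
Up to null sets, $\reals^p$ is partitioned by the orthogonal sums $F+(N\cap F^\perp)$ over the faces $F$ of $T$. The Gaussian measure of each piece is the product of the solid angles of its two summands. Computing volume piece by piece gives
\[
\operatorname{vol}(aT_1+bN_1)=\sum_{i=0}^pv_i\,\beta_i\beta_{p-i}\,a^ib^{p-i}.
\]
The Alexandrov--Fenchel inequality \cite{schneider} states that the coefficients of such a volume polynomial, divided by $\binom pi$, form a log-concave sequence. So $v_i\cdot i!\beta_i\cdot(p-i)!\beta_{p-i}$ is log-concave in $i$. The sequence $i!\beta_i=2^i\pi^{(i-1)/2}\,\Gamma(\frac{i+1}2)$ is log-convex, and therefore $(v_i)$ is log-concave.

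Let $S_j=v_0+\dots+v_j$ and $\psi^*=\sup_{x\ge0}(\psi(x)-jx)\ge0$. By \eqref{eq:crofton}, $\pi_q+\pi_{q-1}=2S_j$, where $\pi_0=0$. Since $\pi_{q-1}\le\pi_q$, we have $S_j\le\pi_q\le2S_j$. If $v_0\le\dots\le v_j$, then $\delta\ge j/2$ and $S_j/(2\delta+1)\le v_j\le S_j$. In both cases it suffices to show
\[
\psi^*\le\log(1/S_j)\le\psi^*+C\delta .
\]

The first inequality holds because $S_j\le\sum_iv_ie^{-x(i-j)}=e^{jx-\psi(x)}$ for all $x\ge0$.

If $j\ge2\delta$ or $j\ge\dim T$, then $S_j\ge1/2$, and the second inequality is immediate. Otherwise, let $x_0=\max(0,\log(v_{j+1}/v_j))$. Log-concavity gives $v_i\le S_je^{x_0(i-j)}$ for every $i$. With $x=x_0+1$,
\[
e^{-\psi^*}\le\sum_iv_ie^{-x(i-j)}\le S_j\sum_{i\ge0}e^{j-i}\le2e^{2\delta}S_j .\qedhere
\]
\end{proof}

\end{document}
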